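# Benchmarking without Ground Truth When One Estimator Is Reliable: A Doubly Robust Algorithm and a Nearly Tight Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effect estimators often disagree on natural experiments, and the usual response is to rank them on synthetic outcomes. We ask when the real data can decide instead. We assume i.i.d. observations, binary outcomes, and no unmeasured confounding. The propensity score and outcome regressions are bounded away from 0 and 1 but are otherwise arbitrary and unknown.

We are given $M$ black-box estimators, each of which reports the treatment and control means from $m$ observations. Call an estimator $(\epsilon,\delta)$-*reliable* if its root mean squared error stays below $\epsilon$ when the true propensity score and outcome regressions move by at most $\delta$ in $L^2$. Suppose one unknown estimator is reliable, with $\epsilon\ge m^{-1/2}$. From $n$ real observations and polynomially many calls, we build a doubly robust estimator whose error is $O(\epsilon+\epsilon^2/\delta^2+(m^2\epsilon^2+\log M)/n)$ at any fixed confidence level.

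For $\epsilon\le\delta\le\sqrt\epsilon$, we prove lower bounds in the worst case over covariate spaces and distributions. The term $\epsilon^2/\delta^2$ is unavoidable at every sample size. When $\epsilon\asymp m^{-1/2}$, $\delta\asymp m^{-1/4}$ and $\log M=O(m)$, order $m^{3/2}$ observations suffice to select an estimator with error $O(\epsilon)$, and this many are necessary up to logarithmic factors.

## 1 Introduction

In a natural experiment, the analyst neither assigns the treatments nor knows their probabilities. Many estimators are designed for this setting, and each is accurate under its own assumptions. Choosing among them is difficult because the treatment effect is never observed, so there is no test error to compare.

We study when this choice can be made from the real data alone, with every estimator treated as a black box. We start with the case study that motivates the question.

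### 1.1 The RORCO Benchmark

Witter and Musco [WM24] ran more than twenty estimators on data from the literacy nonprofit Reach Out and Read Colorado (RORCO). The estimates did not agree even in sign. They then compared the estimators on real covariates with synthetic treatments and outcomes, and doubly robust estimators usually won by a wide margin. As they caution, a ranking on synthetic outcomes need not carry over to real ones.

Their study suggests two questions. If some estimator in the list is accurate on the real distribution, can we find the right answer? And can a doubly robust estimator always reproduce the accuracy of its competitors?

Without a further condition both answers are no, since a constant guess may happen to be correct. We show that both answers become yes if the accurate estimator remains accurate on nearby distributions. The price is a polynomial increase in sample size, which we determine up to logarithmic factors.

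### 1.2 Treatment Effect Estimation

We observe $n$ independent copies of $(x,z,y)$. The covariate $x$ has an unknown distribution $\nu$ on an arbitrary space. The treatment $z$ and the outcome $y$ are binary. Let
$$p(x)=\Pr(z=1\mid x),\qquad \mu_z(x)=\mathbb E[y\mid x,z],\qquad g=(p,\mu_0,\mu_1),$$
and write $p_1=p$ and $p_0=1-p$. We assume that the three functions in $g$ take values in $[c,1-c]$ for a known $c\in(0,1/4]$. All constants below depend only on $c$. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$.

Let $\theta_z(g)=\mathbb E_\nu[\mu_z(x)]$. With no unmeasured confounding, the average treatment effect is $\tau=\theta_1(g)-\theta_0(g)$.

Given a learned model $\hat g$ with values in $[c,1-c]$ and a separate set $I$ of observations, the doubly robust estimator [RRZ94] is
$$\hat\tau=\hat\theta_1-\hat\theta_0,\qquad \hat\theta_z=\frac1{|I|}\sum_{i\in I}\Big(\hat\mu_z(x_i)+\frac{y_i-\hat\mu_z(x_i)}{\hat p_z(x_i)}\mathbb 1_{z_i=z}\Big).\tag{1}$$
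Conditional on $\hat g$, its bias satisfies
$$\big|\mathbb E\hat\theta_z-\theta_z(g)\big|=\Big|\mathbb E_\nu\frac{(p_z-\hat p_z)(\mu_z-\hat\mu_z)}{\hat p_z}\Big|\le \frac{\|\hat g-g\|^2}{c}.\tag{2}$$

### 1.3 Related Work

Estimators are often compared on simulations fitted to the data [SJT+17, AIMM24]. Advani et al. [AKS19] show that such comparisons can select poorly, and Panagopoulos [Pan26] finds that conclusions from semi-simulated benchmarks transfer unreliably. Karim [Kar26] argues that these benchmarks cannot certify an estimator without an external premise. We give one sufficient premise and determine its cost.

Existing guarantees for estimator selection use additional structure. Examples are a designated asymptotically unbiased estimator [Rot20], candidates ordered by bias [SSK20], and access to the candidates' fitted propensity scores and regressions [CT24]. Structure-agnostic theory [BKW23, JS24] and its recent refinements [GYCF26, Gu26] also start from learners for $g$. Our candidates return only two numbers. This matters because higher-order and undersmoothed estimators can be much more accurate than the error of their fitted models suggests [RLTV08, NR18].

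The closest precursor of our upper bound is due to Klaassen [Kla87]. He shows that the existence of a locally asymptotically linear estimator implies that its influence function can be estimated consistently. We assume only an error bound, and we obtain finite-sample rates. We credit the techniques that we borrow where they appear.

### 1.4 Our Contributions

We make three contributions, all in the model of Section 1.2.

1. We show that every reliable estimator contains a learner for the propensity score and outcome regressions. We extract the learner by running the estimator on mixtures of real and synthetic data (Algorithm 1).
2. We build a benchmark that needs no ground truth. If any one of $M$ estimators is reliable, the benchmark estimates $\tau$ and selects an accurate estimator (Theorem 1 and Corollary 3). It does not need to know which estimator is reliable, nor $\epsilon$ or $\delta$.
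3. We prove a lower bound that holds even for two estimators whose code is known (Theorem 2). For $m^{-1/2}\le\epsilon\le\delta\le\sqrt\epsilon$, our limiting error $\epsilon^2/\delta^2$ is optimal. If also $\delta/\epsilon\gg\log^7m$, the sample size $m^2\delta^2$ at which we reach that error is optimal up to logarithmic factors.

## 2 Reliable Estimators

An estimator $T=(T_0,T_1)$ is a possibly randomized map from $m\ge2$ observations to $[0,1]^2$. Its estimate of $\tau$ is $T_1-T_0$.

**Definition.** The estimator $T$ is $(\epsilon,\delta)$-*reliable* at $(\nu,g)$ if the following holds for every $g'$ with values in $[c/2,1-c/2]$ and $\|g'-g\|\le\delta$. On $m$ observations drawn from $(\nu,g')$,
$$\mathbb E\big[(T_z-\theta_z(g'))^2\big]\le\epsilon^2\qquad\text{for }z=0,1.$$

**Examples.** The constant estimator that outputs $(\theta_0(g),\theta_1(g))$ is $(\delta,\delta)$-reliable. So the definition is informative only when $\delta$ is much larger than $\epsilon$.

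Now suppose a learner satisfies the oracle inequality $(\mathbb E\|\hat g-g'\|^4)^{1/4}=O(r+\|g'-g\|)$ on $m/2$ observations from any such $g'$. By (2), the corresponding doubly robust estimator is $(O(\epsilon),\sqrt\epsilon)$-reliable with $\epsilon=m^{-1/2}+r^2$. The standard conditions for root-$m$ accuracy [CCD+18] therefore correspond to $\epsilon\asymp m^{-1/2}$ and $\delta\asymp m^{-1/4}$. We call this the *root-$m$ case*. The definition itself requires no fitted model, sample splitting, or stability.

**Other interfaces.** An estimator that reports only a treatment effect can be made to report both means. Replace the outcomes in one arm with fair coins, so that the mean of that arm is $1/2$. The result is reliable if the original estimator has the corresponding accuracy near $(p,\frac12,\mu_1)$ and $(p,\mu_0,\frac12)$.

Outcomes in $[0,1]$ can be randomly rounded without changing $g$. Reliability is then required on the rounded data.

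## 3 Benchmark

Write $w=(z,y)$. Let $q(x)\in\mathbb R^4$ be the distribution of $w$ given $x$, and let $\hat q(x)$ be the same distribution under a model $\hat g$. Let $e_{z,y}$ denote the standard basis of $\mathbb R^4$.

Each function $\xi\in\{p,\mu_0,\mu_1\}$ has a *probe*, which depends on the current model.

| $\xi$ | Output $T_\xi$ | Residual $r_\xi(x,w)$ | Direction $v_\xi(x)$ | Offset $o_\xi(x)$ |
|---|---|---|---|---|
| $p$ | $T_1$ | $z-\hat p$ | $e_{1,0}-e_{1,1}$ | $1/\hat p$ |
| $\mu_1$ | $T_1$ | $z(y-\hat\mu_1)$ | $e_{0,0}-\hat\mu_1e_{1,1}-(1-\hat\mu_1)e_{1,0}$ | $0$ |
| $\mu_0$ | $T_0$ | $(1-z)(y-\hat\mu_0)$ | $e_{1,0}-\hat\mu_0e_{0,1}-(1-\hat\mu_0)e_{0,0}$ | $0$ |

---

**Algorithm 1: Extracting a Model from an Estimator**

**Input:** an estimator $T$, a mixing rate $t$, and $B$ batches of $2m$ real observations.

Start with $\hat g\equiv(\frac12,\frac12,\frac12)$. For $j=1,\dots,B$:

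1. For each $\xi\in\{p,\mu_0,\mu_1\}$:
   - Draw $s$ uniformly from $[0,1]$ and make a copy of batch $j$.
   - For each observation $(x,w)$ in the copy, independently with probability $t_j=tj/B$, replace $w$ by a draw from $\hat q(x)+s\,c^2\,r_\xi(x,w)\,v_\xi(x)$.
   - Draw independent uniformly random subsets $S_1,\dots,S_m$ of the copy, each of size $m-1$.
   - Define $G_\xi(x)=o_\xi(x)+\sum_{l=1}^m\sum_{w}v_\xi(x)_w\,T_\xi\big(S_l,(x,w)\big)$.
2. Replace each $\hat\xi$ by $\hat\xi+\frac{2}{j+1}G_\xi$, clipped pointwise to $[c,1-c]$.

**Return** $\hat g$.

---

For each subset $S_l$, we fix an independent random seed for $T$ and a uniformly random order of its $m$ inputs. This makes $G_\xi$ a function of $x$. The replacement distribution is valid because the entries of $\hat q$ are at least $c^2$, we have $|r_\xi|\le1$, and the entries of $v_\xi$ lie in $[-1,1]$ and sum to zero.

---

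**Algorithm 2: Doubly Robust Reference Estimate**

**Input:** $M$ estimators, $n\ge3$ real observations, and a failure probability $\beta\in(0,1/2)$.

1. Split the observations into three parts of size $\lfloor n/3\rfloor$.
2. From the first part, form $J=\lceil\log_2(3/\beta)\rceil$ disjoint groups. Each group has $B=\lfloor n/(6mJ)\rfloor$ batches of size $2m$.
3. Run Algorithm 1 for every estimator, every group, and every $t\in\{2^{-i}:1\le i\le\lceil\log_2m\rceil\}$.
4. Among the resulting models, choose the $\hat g$ with the smallest average loss $(z-\hat p(x))^2+(y-\hat\mu_z(x))^2$ on the second part.

**Return** the doubly robust estimate (1) on the third part.

---

To benchmark the estimators, run each of them on $\lceil C\log(M/\beta)\rceil$ further batches of $m$ real observations, for a sufficiently large constant $C$. Score an estimator by the empirical $0.85$-quantile of $|T_1-T_0-\hat\tau|$. The estimator with the lowest score wins.

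## 4 Analysis

**Theorem 1.** *In the model of Section 1.2, suppose at least one of the $M$ estimators is $(\epsilon,\delta)$-reliable at the true distribution, where $\epsilon\ge m^{-1/2}$. Algorithm 2 makes $O(Mn^2\log m)$ calls to the estimators. With probability at least $1-\beta$, both $|\hat\tau-\tau|$ and $\|\hat g-g\|^2$ are at most*
$$\eta=C\Big(\epsilon+\frac{\epsilon^2}{\delta^2}+\frac{m^2\epsilon^2\log(1/\beta)+\log M}{n}\Big).$$

We prove Theorem 1 in Appendix A. Two ideas drive the proof.

**Mixing.** The derivative of $\theta_z$ with respect to the distribution of one observation encodes $p_z$ and $\mu_z$. It is tempting to differentiate $T$ and read them off. However, an accurate estimator can oscillate and have a useless derivative. Reliability controls only its *average* derivative along a segment of nearby distributions. The segment we need points along the unknown error of $\hat g$, and mixing real and synthetic labels samples from such a segment without knowing that error. Evaluating a derivative at a random point of a segment is a device from nonsmooth optimization [ZLJ+20, CMO23].

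**Boosting.** Each $G_\xi$ is noisy, but the three functions together correlate with the current error. Stochastic gradient steps therefore reduce the error, with the step sizes of [LSB12]. As $\hat g$ improves, we can mix in more synthetic data and still remain within distance $\delta$ of the truth. This is why the limiting error is quadratic in $\epsilon/\delta$.

For fixed $M$ and $\beta$ and $\delta\le\sqrt\epsilon$, Theorem 1 gives error $O(\epsilon^2/\delta^2)$ once $n\ge m^2\delta^2$. Learning all of $g$ may look like a wasteful way to check one number. The next theorem shows that no method can do with much less data.

**Theorem 2.** *There is a constant $C$ with the following property. Let $m\ge2$, $n\ge1$ and $m^{-1/2}\le\epsilon\le\delta\le\sqrt\epsilon$. There are a covariate space, two estimators, and a family of distributions in the model of Section 1.2 such that:*

1. *At every member of the family, one of the two estimators is $(C\epsilon,\delta)$-reliable.*
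2. *For every procedure $\hat\tau$ based on $n$ observations, there is a member at which, with probability at least $0.4$,*
$$|\hat\tau-\tau|\ge\frac1C\cdot\frac{\epsilon^2}{\delta^2}\cdot\max\Big\{1,\ \frac{\min\{\delta/\epsilon,\ m\delta/\sqrt n\}}{\log^7m}\Big\}.$$

We prove Theorem 2 in Appendix B. In the hard instance, rare covariates carry noisy hints about a confounding function, and the hints form a chain. An estimator that knows how the chain ends can decode the hints by taking medians. A benchmark must work out how the chain ends, which requires a long sequence of overlapping hints.

The two theorems also apply to selection. Define the *error level* of an estimator to be the $0.8$-quantile of $|T_1-T_0-\tau|$ on $m$ observations from the true distribution.

**Corollary 3.** *Under the assumptions of Theorem 1, the winner of the benchmark has error level at most $9\eta$ with probability at least $1-2\beta$. Conversely, on the family that Theorem 2 gives for $n+m$ observations, no rule based on $n$ observations always selects an estimator whose error level is below the bound of that theorem with probability $0.9$.*

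In the root-$m$ case with $\log M=O(m)$, it follows that $O(m^{3/2})$ observations suffice to select an estimator with error level $O(m^{-1/2})$, and that $\Omega(m^{3/2}/\log^{14}m)$ are necessary. If the benchmark has only as much data as the estimators, so that $n=m$, its error can be $\Omega(m^{-1/4}/\log^7m)$.

## 5 Limitations and Conclusion

Reliability of some estimator is an assumption, and we do not test it. We use i.i.d. sampling, whereas [WM24] fix a finite population. Our constants deteriorate as $c\to0$, which matters for datasets with extreme propensity scores. We have not run experiments, and the number of calls is large.

The lower bound uses high-dimensional covariates with an unknown distribution, so structured problems may be easier. Below the threshold $m^2\delta^2$, our bounds on the error do not match. In the root-$m$ case with $m\le n\le m^{3/2}$, the upper bound is $m/n$ and the lower bound is $m^{1/4}/\sqrt n$ up to logarithmic factors.

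Within this model, real data can replace synthetic ground truth whenever one estimator in the benchmark is reliable at a radius well above its error. In the root-$m$ case, a doubly robust estimator with split training supplies the reference value with a nearly optimal amount of data.

## Appendix A: Upper Bound

Let $T$ be the reliable estimator. We measure the error of a model by
$$\Phi(\hat g)=\mathbb E_\nu\big[(p-\hat p)^2+p_0(\mu_0-\hat\mu_0)^2+p_1(\mu_1-\hat\mu_1)^2\big].$$
Note that $c\|\hat g-g\|^2\le\Phi\le2$.

### A.1 One Round

Condition on the rounds before round $j$, so that $\hat g$ is fixed. Let $\bar r_\xi(x)$ be the mean of $r_\xi(x,w)$ given $x$ under the true distribution. Then
$$\bar r_p=p-\hat p,\qquad \bar r_{\mu_z}=p_z(\mu_z-\hat\mu_z).$$
Given $\xi$ and $s$, the modified batch is i.i.d. Its covariates have distribution $\nu$, and its conditional distribution of $w$ is
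$$q^s=q+t_j\big(\hat q-q+s\,c^2\,\bar r_\xi\,v_\xi\big).\tag{3}$$
Let $g^s$ be the corresponding triple.

If $t_j\le1/2$, every entry of $q^s$ is at least $c^2/2$, because $q^s\ge(1-t_j)q$. On this region the maps between $q$ and $g$ are Lipschitz. Hence, at every $x$,
$$|g^s-g|\le C_1t_j|\hat g-g|.\tag{4}$$

Fix a small constant $t_0\le1/2$ and let $C_2=C_1/\sqrt c$. Call the round *safe* if $t_j\le t_0$ and $C_2t_j\sqrt\Phi\le\delta$. In a safe round, (4) shows that $g^s$ takes values in $[c/2,1-c/2]$ and that $\|g^s-g\|\le\delta$. So reliability applies for every $\xi$ and $s$.

**Lemma 4.** *In a safe round, $\sum_\xi\mathbb E\langle\bar r_\xi,G_\xi\rangle\ge\Phi/2-6\epsilon/(c^2t_j)$.*

*Proof.* Fix $\xi$, and let $z$ be the arm with $T_\xi=T_z$. Let $T^*$ be the average of $T_z$ over its seed and input order. This is a symmetric function of $m$ observations.

Let $F(s)$ be the mean of $T^*$ on $m$ observations from $(\nu,q^s)$. By (3), $q^s$ is affine in $s$, so $F$ is a polynomial. The product rule and symmetry give
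$$F'(s)=c^2t_j\,\mathbb E\big[\langle\bar r_\xi,G_\xi-o_\xi\rangle\mid s\big].$$

Next let $\Psi_z(q)=q_{z,1}/(q_{z,0}+q_{z,1})$, so that $\theta_z(g^s)=\mathbb E_\nu\Psi_z(q^s)$. Then
$$\frac{d}{ds}\theta_z(g^s)=c^2t_j\,\langle\bar r_\xi,\ v_\xi\cdot\nabla\Psi_z(q^s)\rangle.$$
Reliability gives $|F(s)-\theta_z(g^s)|\le\epsilon$ at $s=0$ and $s=1$. Integrating both derivatives yields
$$\mathbb E\langle\bar r_\xi,G_\xi\rangle\ge\int_0^1\langle\bar r_\xi,\ o_\xi+v_\xi\cdot\nabla\Psi_z(q^s)\rangle\,ds-\frac{2\epsilon}{c^2t_j}.\tag{5}$$

The $(z,y)$ entry of $\nabla\Psi_z(q^s)$ is $(y-\mu_z^s)/p_z^s$, and the entries for the other arm vanish. Therefore
$$o_p+v_p\cdot\nabla\Psi_1(q^s)=\frac{p^s-\hat p}{p^s\hat p},\qquad v_{\mu_z}\cdot\nabla\Psi_z(q^s)=\frac{\mu_z^s-\hat\mu_z}{p_z^s}.$$
Both denominators lie in $[c^2/2,1]$. Write each numerator as $(\xi-\hat\xi)+(\xi^s-\xi)$ and apply (4). The three integrals in (5) then sum to at least $\Phi-Ct_j\|\hat g-g\|^2$. This is at least $\Phi/2$ when $t_0$ is small enough. ∎

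**Lemma 5.** *In a safe round, $\mathbb E\|G_\xi\|^2\le Cm\epsilon^2$.*

*Proof.* Condition on $s$, and let $O$ be an independent observation from $(\nu,q^s)$. Define
$$H_l(O)=T_\xi(S_l,O)-\mathbb E_{O'}T^*(S_l,O'),$$
where $O'$ is another such observation.

The entries of $v_\xi$ sum to zero, so replacing $T_\xi(S_l,\cdot)$ by $H_l$ does not change $G_\xi$. The entries of $q^s$ are at least $c^2/2$. It follows that
$$\mathbb E\|G_\xi-o_\xi\|^2\le C\,\mathbb E\Big(\sum_lH_l(O)\Big)^2.$$
Given the modified batch and $O$, the $H_l(O)$ are i.i.d. Call their conditional mean $\bar H$. Since $\mathbb EH_l(O)^2\le\operatorname{Var}T_\xi\le\epsilon^2$,
$$\mathbb E\Big(\sum_lH_l(O)\Big)^2\le m\epsilon^2+m^2\,\mathbb E\bar H^2.$$

Let $\zeta_k$ be the variance of a component of order $k$ in the orthogonal Hoeffding decomposition of $T^*$. Then $\sum_{k\ge1}\binom mk\zeta_k=\operatorname{Var}T^*\le\epsilon^2$.

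Only components that involve $O$ appear in $\bar H$. A given set of $k-1$ observations lies in $S_l$ with probability
$$\pi_k=\binom{m-1}{k-1}\Big/\binom{2m}{k-1}\le2^{-(k-1)}.$$
By orthogonality,
$$\mathbb E\bar H^2=\sum_k\binom{2m}{k-1}\pi_k^2\,\zeta_k=\sum_k\frac km\,\pi_k\binom mk\zeta_k\le\frac{\epsilon^2}m,$$
because $k2^{-(k-1)}\le1$. Finally, $\|o_\xi\|^2\le c^{-2}\le c^{-2}m\epsilon^2$. ∎

### A.2 Convergence

**Lemma 6.** *Let $B\ge1$ and $\rho=C_4(\epsilon+\epsilon^2/\delta^2+m\epsilon^2/B)$ for a large constant $C_4$. For some $t$ in the grid of Algorithm 2, Algorithm 1 returns a model with $\Phi\le\rho$ with probability at least $1/2$.*

*Proof.* We may assume $\rho\le2$. Let
$$t^*=\min\big\{t_0,\ \delta/(C_2\sqrt{2\rho})\big\}.$$
Since $\rho\le2$, we have $\epsilon\le2/C_4$ and $\delta\ge\epsilon\sqrt{C_4/2}$. For large $C_4$ these give $t^*\ge\epsilon\ge m^{-1/2}$. So the grid contains some $t\in[t^*/2,t^*]$, which we now fix.

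Let $\Phi_j$ be the error before round $j$, and let $Z_j=j(j-1)\Phi_j$. If $Z_j\le\rho B^2$, then $j^2\Phi_j\le2\rho B^2$. For $j=1$ this uses $\Phi_1\le2$ and $\rho B^2\ge1$. In that case $t_j\sqrt{\Phi_j}\le t\sqrt{2\rho}$, so round $j$ is safe.

Clipping cannot increase $\Phi$. With $\gamma_j=2/(j+1)$, expanding the square gives
$$\Phi_{j+1}\le\Phi_j-2\gamma_j\sum_\xi\langle\bar r_\xi,G_\xi\rangle+\gamma_j^2\sum_\xi\|G_\xi\|^2.$$
Apply Lemmas 4 and 5 and multiply by $j(j+1)$. Because $j(j+1)(1-\gamma_j)=j(j-1)$ and $t_j=tj/B$, every safe round satisfies
$$\mathbb E[Z_{j+1}\mid\text{earlier rounds}]\le Z_j+C_3\big(B\epsilon/t+m\epsilon^2\big).$$

Stop at the first $j$ with $Z_j>\rho B^2$, or at $j=B+1$. All earlier rounds are safe, and $Z_1=0$. By Markov's inequality, the stopped value exceeds $\rho B^2$ with probability at most
$$\frac{C_3}\rho\Big(\frac\epsilon t+\frac{m\epsilon^2}B\Big)\le C_3\Big(\frac{2}{t_0C_4}+\frac{2\sqrt2\,C_2}{\sqrt{C_4}}+\frac1{C_4}\Big)\le\frac12.$$
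Otherwise $Z_{B+1}\le\rho B^2$, and so $\Phi_{B+1}\le\rho$. ∎

### A.3 Proof of Theorem 1

If $B=0$, then $m^2\epsilon^2J/n\ge1/6$ and the claim holds by boundedness. Otherwise $B\ge n/(12mJ)$. The $J$ groups are independent. By Lemma 6, with probability at least $1-\beta/3$ one of the $N=MJ\lceil\log_2m\rceil$ models has $\Phi\le\rho$.

For a fixed model, let $X$ be its validation loss on one observation minus the loss of $g$. Then $|X|\le2$, $\mathbb EX=\Phi$ and $\mathbb EX^2\le8\Phi$. Let $\bar X$ be the average of $X$ over the second part. By Bernstein's inequality and a union bound, with probability at least $1-\beta/3$ every model satisfies
$$|\bar X-\Phi|\le\Phi/2+C\log(N/\beta)/n.$$
The chosen model then has $\Phi\le3\rho+C\log(N/\beta)/n$. Since $m^2\epsilon^2\ge m$, this proves the bound on $\|\hat g-g\|^2$.

By (2) and Hoeffding's inequality, with probability at least $1-\beta/3$,
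$$|\hat\tau-\tau|\le C\|\hat g-g\|^2+C\sqrt{\log(1/\beta)/n}.$$
The square root is at most $\epsilon+\log(1/\beta)/(\epsilon n)$, and $1/\epsilon\le m^2\epsilon^2$. So this term is absorbed into $\eta$.

Each run evaluates its models on at most $n$ covariates, at a cost of $O(m)$ calls per covariate per round. The total is $O(NnBm)=O(Mn^2\log m)$ calls. ∎

### A.4 Proof of Corollary 3

Suppose $|\hat\tau-\tau|\le\eta$, and take the constant in $\eta$ to be at least one. By Markov's inequality, the reliable estimator is within $7\epsilon$ of $\tau$ with probability at least $0.9$.

Hoeffding's inequality and a union bound give two facts with probability at least $1-\beta$. The reliable estimator has score at most $8\eta$. Every estimator with error level above $9\eta$ has score above $8\eta$. This proves the first claim.

For the converse, run the selected estimator on $m$ fresh observations. The resulting procedure uses $n+m$ observations and beats the bound of Theorem 2 with probability at least $0.9\cdot0.8>0.6$ at every member of the family. This is a contradiction. ∎

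## Appendix B: Lower Bound

### B.1 Preliminaries

For $|f|\le1/8$, define
$$q^f=(q_{1,1},q_{1,0},q_{0,1},q_{0,0})=\Big(\tfrac14+f,\ \tfrac14,\ \tfrac14-\tfrac f2,\ \tfrac14-\tfrac f2\Big).$$
This vector is affine in $f$. It has $p=\frac12+f$, $\mu_1=\frac12+\frac f{1+2f}$ and $\mu_0=\frac12$, all in $[1/3,2/3]$. Our distributions have $q(x)=q^{F(x)}$ for a function $F$. If $F(x)$ has a symmetric distribution, then
$$\tau=-\mathbb E\frac{2F^2}{1-4F^2}.\tag{6}$$

Recall $\Psi_z$ from Lemma 4. Let $\alpha_z,\alpha_z'\in\mathbb R^4$ be the value and derivative of $f\mapsto\nabla\Psi_z(q^f)$ at zero. We also view them as functions of $w$. Note that $\alpha_z\cdot q^0=0$. For every $g'$ in the definition of reliability, Taylor's theorem gives
$$\theta_z(g')-\theta_z(g)=\mathbb E_\nu[\alpha_z\cdot(q'-q)]+\langle F,h\rangle+O\big(\delta\|F^2\|+\delta^2\big),\tag{7}$$
where $h=\alpha_z'\cdot(q'-q)$ satisfies $\|h\|=O(\delta)$.

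Each construction has two *worlds* $b\in\{1,2\}$. A world is a random distribution, built from a table with $U$ i.i.d. rows. We fix all other parameters and let $U\to\infty$.

We use only finitely many averages over the rows, and each converges in probability. We keep only the tables for which these averages are sufficiently close to their limits. This changes the law of the data by $o(1)$ in total variation. The kept distributions form the family in Theorem 2. Write $\theta_z^b$ for the limit of $\theta_z(g)$ in world $b$.

Suppose the limiting treatment effects differ by at least $\Delta/2$. Suppose also that the two laws of $n$ observations, averaged over the table, are within $1/10$ in total variation. By Le Cam's two-point argument, every procedure then errs by at least $\Delta/5$ with probability at least $0.4$ at some member of the family.

### B.2 The Limiting Error

We use random signs, as in [RR97]. Let $x$ be uniform on $[U]$, and let $\Delta=\epsilon^2/(64\delta^2)$. In world 1, $F=0$. In world 2, the values $F(u)=\pm\sqrt\Delta$ have independent fair signs.

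By (6), the limiting effects differ by at least $2\Delta$. Unless a covariate repeats, the labels are independent draws from $q^0$ in both worlds. So the total variation distance is at most $n^2/U$.

The estimator for world $b$ outputs $\theta_z^b+\frac1m\sum_i\alpha_z(w_i)$, clipped to $[0,1]$. By (7), its root mean squared error is
$$O\big(m^{-1/2}+\sqrt\Delta\,\delta+\delta^2\big)=O(\epsilon).$$
This proves the lower bound $\Omega(\epsilon^2/\delta^2)$.

### B.3 The Chain Construction

Let $A=\min\{\delta/\epsilon,\ m\delta/\sqrt n\}$, and let $L=\lceil C_0\log m\rceil$ for a large constant $C_0$. If $A<L^7$, Section B.2 already proves the theorem. So assume $A\ge L^7$, which implies $m\ge L^{28}$ and $n\le m^2$. Set
$$R=\lceil m\delta^2\rceil,\qquad K=\lfloor A/L^2\rfloor,\qquad \Delta=\frac{\epsilon^2K}{\delta^2L^5},\qquad\phi=\sqrt{\Delta/R}.$$
Then $K\le R\le2m\delta^2$, and
$$\Delta\ge\frac{\epsilon^2A}{2\delta^2L^7},\qquad (L+1)\Delta\le\frac{2\epsilon}{\delta L^4}\le\frac2{L^4}.\tag{8}$$

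**Signal.** Work in $\mathbb R^{(L+2)R}$ with orthonormal basis $\{\mathbf e_{r,j}:r\in[L+2],\ j\in[R]\}$. Let $\mathbf 1_r=\sum_j\mathbf e_{r,j}$. The signal in world $b$ is
$$f_b=\phi\Big(\sum_{r=1}^L\mathbf 1_r+\frac1b\mathbf 1_{L+b}\Big),\qquad|f_b|^2=\Big(L+\frac1{b^2}\Big)\Delta.$$

**Hints.** A *hint* of type $r\in\{0,\dots,L\}$ is a random vector $a$, formed as follows. First draw a hidden value $\sigma$, equal to $1/3$ with probability $3/4$ and to $-1$ otherwise. Thus $\sigma$ has mean zero and median $1/3$.

Given $\sigma$, the hint is a sum of $K$ independent terms. Each term uses a sign $s$ with mean $\sigma$, a fair sign $s'$, and uniform indices $j,j',j''\in[R]$, all independent. With $\bar b=3-b$, the term is
$$\begin{cases}\mathbf e_{1,j}&r=0,\\ s(\mathbf e_{r+1,j'}-\mathbf e_{r,j})&1\le r<L,\\ s(b\,\mathbf e_{L+b,j'}-\mathbf e_{L,j})+s'\,\bar b\,\mathbf e_{L+\bar b,j''}&r=L.\end{cases}$$
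In both worlds, every hint satisfies
$$a\cdot f_b=K\phi\,\mathbb 1_{r=0}.\tag{9}$$

Define $d_0=\mathbf 1_1$, $d_r=\mathbf 1_{r+1}-\mathbf 1_r$ for $1\le r<L$, and $d_L=b\mathbf 1_{L+b}-\mathbf 1_L$. Given $\sigma$, the mean of $(R/K)a$ is $d_0$ for type 0 and $\sigma d_r$ for type $r\ge1$. Telescoping gives
$$f_b=\phi\sum_{r=0}^L\Big(L-r+\frac1{b^2}\Big)d_r.\tag{10}$$

**Covariates.** The table is a $U\times(L+2)R$ matrix $W$ of independent standard Gaussians. For each type $r$, with probability $L/m$ the covariate is $(r,Wa)$, where $a$ is a fresh hint of that type. These cases have total probability $\pi=L(L+1)/m\le1/2$. Otherwise the covariate is uniform on $[U]$.

We view a vector in $\mathbb R^U$ as a function of the covariate that vanishes outside $[U]$. Let $F$ be $Wf_b$ clipped to $[-1/8,1/8]$.

**Separation.** By (6), the limiting effect is $-(1-\pi)\,\mathbb E\,\psi(|f_b|^2\mathcal N^2)$, where $\mathcal N$ is a standard Gaussian. The function $\psi$ is nondecreasing and equals $2v/(1-4v)$ for $v\le1/64$, so its slope there is at least 2.

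We have $|f_1|^2-|f_2|^2=3\Delta/4$, and both squared norms are small by (8). Hence the limiting effects differ by at least
$$\tfrac34\Delta\;\mathbb E\big[\mathcal N^2\,\mathbb 1_{|f_1|^2\mathcal N^2\le1/64}\big]\ge\Delta/2.$$

### B.4 Each World Has a Reliable Estimator

Fix $b$ and $z$. Consider the true mean of $(Wa)(x)\,\alpha_z'(w)$ for a fixed hint $a$. As $U\to\infty$, it converges to a multiple of $a\cdot f_b$. This is because the part of a Gaussian row orthogonal to $f_b$ is centered and independent of $F$. By (9), the limit is a constant $\chi_r$ that depends only on the type of $a$. There are finitely many possible hints, so the convergence is uniform in $a$.

The estimator does not know $W$. Let $J'=\lceil L/6\rceil$. It takes the first $J'$ hints of each type from the first half of its sample, and it outputs zero if there are too few. It divides the second half into $J'$ blocks of size $\Omega(m/L)$. For the $l$th hint $a$ of type $r$ and the $l$th block $I$, it computes
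$$Y=\frac RK\Big(\frac1{|I|}\sum_{i\in I}(Wa)(x_i)\,\alpha_z'(w_i)-\chi_r\Big).$$
Let $D_0$ be the median of these values for type 0. For $r\ge1$, let $D_r$ be three times their median for type $r$. The output, clipped to $[0,1]$, is
$$T_z=\theta_z^b+\frac1m\sum_{i=1}^m\alpha_z(w_i)+\phi\sum_{r=0}^L\Big(L-r+\frac1{b^2}\Big)D_r.$$

Suppose the data come from $(\nu,g')$, with $g'$ and $h$ as in (7). Define the vector $\lambda$ by $a\cdot\lambda=\langle Wa,h\rangle$ for all $a$. For the kept tables $W^\top W/U$ has operator norm at most 2, so $|\lambda|=O(\delta)$. Given $a$, the mean of $Y$ is $(R/K)\,a\cdot\lambda+o(1)$.

Given $\sigma$, the variance of $Y$ has two sources.

- The terms of the hint contribute $O(R\delta^2/K)$, since the inner product of one term with $\lambda$ has second moment $O(|\lambda|^2/R)$.
- The block contributes $O(R^2L/(Km))$, since $\mathbb E[|a|^2\mid\sigma]=O(K+K^2/R)=O(K)$.

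As $R\le2m\delta^2$, the total is $O(LR\delta^2/K)$. By Chebyshev's inequality, $Y$ is within $O(\delta\sqrt{LR/K})$ of its mean given $\sigma$ with probability at least $0.9$.

We have $\sigma=1/3$ with probability $3/4$. So with probability above $2/3$, the value $Y$ is within $O(\delta\sqrt{LR/K})$ of $d_r\cdot\lambda/3$, or of $d_0\cdot\lambda$ for type 0.

The $J'$ values of one type are independent. For large $C_0$, Chernoff bounds show that, except with probability $1/m\le\epsilon^2$, there are enough hints and
$$|D_r-d_r\cdot\lambda|=O\big(\delta\sqrt{LR/K}\big)\qquad\text{for all }r.$$
By (10), the last term of $T_z$ then differs from $f_b\cdot\lambda=\langle Wf_b,h\rangle$ by
$$O\big(\phi L^2\delta\sqrt{LR/K}\big)=O(\epsilon).$$

Finally, $|F-Wf_b|\le8(Wf_b)^2$ and $F^2\le(Wf_b)^2$ pointwise, and $\|(Wf_b)^2\|=O(L\Delta)$. So the clipping of $F$ and the remainder in (7) contribute $O(L\Delta\delta+\delta^2)$, which is $O(\epsilon)$ by (8).

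The sample mean of $\alpha_z$ estimates the first term of (7) with root mean squared error $O(m^{-1/2})$, because $\mathbb E_\nu F\to0$. The exceptional event adds at most $\epsilon^2$ to the mean squared error. Therefore $T$ is $(O(\epsilon),\delta)$-reliable throughout world $b$.

### B.5 The Worlds Are Indistinguishable

**Reduction to a Gram matrix.** Condition on the hints $a_1,\dots,a_N$ that appear among the $n$ observations, and let $\Gamma$ be their Gram matrix. Except with probability $n^2/U$, the sampled covariates in $[U]$ are distinct.

For each row $W_u$, the data reveal $V_u=(W_u\cdot a_k)_{k\le N}$. These vectors are independent centered Gaussians with covariance $\Gamma$. Since $q^f$ is affine in $f$, the label of a sampled $u$ has conditional law $q^{\mathbb E[F(u)\mid V_u]}$. These labels are conditionally independent, and the labels of hints have law $q^0$.

Replace $\mathbb E[F(u)\mid V_u]$ by $\mathbb E[W_u\cdot f_b\mid V_u]$ clipped to $[-1/8,1/8]$. The total variation cost over all observations is at most
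$$n\,\mathbb E|F(u)-W_u\cdot f_b|\le n\exp\big(-1/(128|f_b|^2)\big)\le m^2e^{-L^4/256}.$$
The Gaussian conditional mean depends only on $V_u$, $\Gamma$, and the inner products $a_k\cdot f_b$. By (9), those inner products are determined by the types. So it suffices to compare the joint law of the types and $\Gamma$ in the two worlds.

**The overlap graph.** Form a bipartite multigraph between the observed hints and the basis vectors. It has one edge for each occurrence of a basis vector in a term of a hint. The types, this graph, and the magnitudes of the edge coefficients have the same joint law in both worlds. Only the signs differ. As in the analysis of sparse planted partitions [MNS15], we show that the graph is too sparse for the signs to be informative.

Each hint has at most $3K$ edges, and their indices are independent and uniform. Two hints can share a basis vector only if their types differ by at most one. Extending a path by one hint involves at most three types, $n$ observations that each have the chosen type with probability $L/m$, and $(3K)^2$ pairs of edges that each meet with probability at most $1/R$. So each extension multiplies the expected count by at most
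$$\Lambda=\frac{27nLK^2}{mR}\le\frac{27}{L^3}.$$

The same count shows that the expected number of cycles through $k\ge1$ hints, including double edges, is at most $(L+1)\Lambda^k$. A path from type 0 to type $L$ needs at least $L$ extensions, so the expected number of such paths is at most $(nL/m)\sum_{k\ge L}\Lambda^k$. For large $C_0$, with probability at least $0.95$ the graph is a forest in which no component contains both a type 0 hint and a type $L$ hint.

**Signs on a forest.** Condition on the types and on such a graph. The matrix $\Gamma$ is block diagonal, with one independent block per component. A component without a type $L$ hint is generated identically in both worlds.

Now take a component without a type 0 hint. Flipping all edge signs at one basis vector leaves its block unchanged. So in the Walsh expansion of any function of the block, every edge set $S$ with a nonzero coefficient has even degree at each basis vector.

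If $S$ is nonempty, it is a forest and has a leaf. That leaf must be a hint. The sign of its single edge in $S$ has mean zero, because $\mathbb Es=\mathbb E\sigma=0$ and $\mathbb Es'=0$. This sign is also independent of the signs of all other hints. Hence the product of the signs in $S$ has mean zero.

Only the empty set contributes to the expectation. In both worlds, the block therefore has the same law as it would with independent fair signs.

For large $U$, the two data laws are thus within $1/10$ in total variation. By Section B.1, every procedure errs by at least $\Delta/5$ with probability at least $0.4$ at some member of the family. Together with (8), this proves Theorem 2. ∎
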